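# Nesting of Optimal Distribution-free Confidence Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Frey (2008) constructed distribution-free confidence bands for a distribution function by minimizing a weighted width separately at each confidence level. We ask whether the resulting bands are nested. For every sample size $n\ge3$ and all positive weights, we show that the optimal band is unique at each level above $2-\sqrt2$, and that the optimal bands are nested at levels of at least $2/e\approx0.736$. At these levels they therefore invert a single test statistic. The constant $2-\sqrt2$ is best possible for uniqueness, and nesting can also fail below it. The main tool is a sharp strengthening of the Brunn-Minkowski Inequality for uniform order statistics. When the intervals assigned to the order statistics cover $[0,1]$, the upper $\mathrm{Beta}(2,n-1)$ quantile of the coverage probability is a convex function of the bounds. For such bands, the coverage probability itself is concave wherever it is at least $2/e$, and no smaller constant works for all $n$.

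KEY WORDS: Brunn-Minkowski Inequality; Ehrhard's inequality; Kolmogorov-Smirnov; Order statistics; $p$-value

## 1 Introduction

Let $X_1,\dots,X_n$ be an iid sample from a continuous distribution function $F$. The Kolmogorov-Smirnov band for $F$, like the bands of Owen (1995) and Dümbgen and Wellner (2023), comes from comparing one statistic with a critical value. Such bands are automatically nested. The 99% band contains the 95% band, and each hypothesized distribution receives a well-defined $p$-value.

Frey (2008) instead chose the bounds to minimize a weighted sum of widths subject to a prescribed coverage probability. Since each level is a separate optimization problem, nothing in the construction prevents a distribution from being rejected at the 1% level and accepted at the 5% level. Shortest intervals for binomial and Poisson parameters are known to have nesting defects (Blaker 2000; Thulin and Zwanzig 2017). To our knowledge, the question has not been raised for Frey's bands.

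We prove that for $n\ge3$ and arbitrary positive weights, these bands are nested at all levels of at least $2/e$. We also prove that they are unique above $2-\sqrt2$. Frey's uniqueness results require further conditions on the band being examined.

Frey's analysis rests on the Brunn-Minkowski Inequality, which shows that the $n$th root of the coverage probability is concave in the bounds. Our nesting argument needs concavity of the coverage probability itself. For Gaussian measures, Ehrhard's (1983) inequality gives such concavity for convex sets of measure at least $1/2$. We prove a finite-sample counterpart for bands whose intervals cover $[0,1]$. In it, the law of the second smallest order statistic takes the place of the normal law.

The closest earlier results that we know concern roots and quotients of volume polynomials. Root concavity holds for all Lorentzian polynomials (Brändén and Huh 2020), and Kovačević (2026) applied it to related multinomial probabilities. Fang and Ma (2026) proved concavity of a quotient associated with Pitman-Stanley polytopes, which correspond to one-sided bands. We know of no earlier concavity threshold for the coverage probability that is uniform in $n$.

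In Section 2, we fix notation. In Section 3, we prove the inequality, and in Section 4, we derive uniqueness and nesting. In Section 5, we examine the sharpness of the thresholds. In Section 6, we give consequences for testing, and we conclude in Section 7.

## 2 Bands and Optimality Criteria

We follow the notation of Frey (2008). Let $V$ be the set of vectors $z=(a_1,\dots,a_n,b_0,\dots,b_{n-1})\in[0,1]^{2n}$ in which both sequences are nondecreasing and $a_i\le b_{i-1}$ for all $i$. Put $a_0=0$ and $b_n=1$. The band determined by $z$ has bounds $a_i$ and $b_i$ between the $i$th and $(i+1)$st ordered observations. Its coverage probability is
$$H(z)=P(a_i\le U_{(i)}\le b_{i-1},\ i=1,\dots,n),$$
where $U_{(1)},\dots,U_{(n)}$ are standard uniform order statistics. We write $z\subset z'$ if $a_i'\le a_i$ and $b_i\le b_i'$ for all $i$.

Given positive weights $w_0,\dots,w_n$, a band is *optimal at level* $\alpha\in(0,1)$ if it minimizes $\sum_i w_i(b_i-a_i)$ subject to $H=\alpha$. We use three facts from Frey (2008).

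* **(F1)** $H$ is continuous on $V$ and continuously differentiable in its interior, and optimal bands exist (Theorems 1 and 3 there).
* **(F2)** A band with $H>\alpha$ has a larger criterion than an optimal band at level $\alpha$, as one sees by lowering $b_0$ (Lemma 1 there).
* **(F3)** If an optimal band has $a_1=0$, $b_{n-1}=1$, and $a_{i+1}<b_{i-1}$ for $1\le i<n$, then it is the only optimal band at its level (Corollary 2 there).

We call a band *anchored* if the intervals $[a_i,b_{i-1}]$ cover $[0,1]$, that is, if
$$a_1=0,\qquad b_{n-1}=1,\qquad a_{i+1}\le b_{i-1}\quad(1\le i<n).$$
The anchored bands form a compact convex set $V_0$. The last condition is automatic at high levels.

**Lemma 1.** *If $H(z)>1/2$, then $a_{i+1}<b_{i-1}$ for $1\le i<n$.*

*Proof of Lemma 1.* Otherwise, coverage requires exactly $i$ of the uniform points to lie below $b_{i-1}$. This binomial probability is largest when the success probability is $i/n$. The two neighboring probabilities are then $i/(i+1)$ and $(n-i)/(n-i+1)$ times as large. Both ratios are at least $1/2$, so the probability is at most $1/2$. $\square$

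## 3 A Sharp Inequality for Coverage Probabilities

For $n\ge2$, define
$$S_n(p)=P(U_{(2)}>p)=(1-p)^{n-1}\{1+(n-1)p\}.$$
This function decreases strictly from 1 to 0 on $[0,1]$. For $n\ge3$, it is strictly concave up to $p=1/(n-1)$ and strictly convex afterwards. Its value at the inflection point is
$$\alpha_n=2\left(1-\frac1{n-1}\right)^{n-1}.$$
Thus $\alpha_3=1/2$, $\alpha_4=16/27$, and $\alpha_n$ increases to $2/e$.

**Theorem 1.** *For every $n\ge2$, the function $S_n^{-1}\circ H$ is convex on $V_0$.*

The anchored band with $a_2=\dots=a_n=p$ and all upper bounds equal to 1 has coverage probability $S_n(p)$. Hence $S_n^{-1}\circ H$ is affine along this family, and the transformation cannot be improved. Since $S_n^{1/n}$ is concave and decreasing, Theorem 1 contains the Brunn-Minkowski conclusion on $V_0$. The shape of $S_n$ also gives the following result at once.

**Corollary 1.** *For $n\ge3$, $H$ is concave on the convex set $\{z\in V_0:H(z)\ge\alpha_n\}$. This is false if $\alpha_n$ is replaced by any smaller number.*

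We prove Theorem 1 in a homogeneous form. Let $C_n$ be the convex cone of endpoints satisfying
$$s_1\le\dots\le s_n,\qquad t_1\le\dots\le t_n,\qquad s_{i+1}\le t_i\quad(1\le i<n).$$
Call $y\in\mathbb R^n$ *admissible* if its $i$th smallest coordinate lies in $[s_i,t_i]$ for every $i$. Let $f$ be the Lebesgue measure of the admissible set, and let $\ell=t_n-s_1$. Since $0\le f\le\ell^n$, there is a unique $q\in[0,\ell]$ such that
$$f=q^{n-1}\lambda,\qquad \lambda=n\ell-(n-1)q. \tag{1}$$
The function $q$ is continuous and homogeneous of degree one. It depends smoothly on $(f,\ell)$ when $0<f<\ell^n$. For an anchored band, $\ell=1$ and $q=1-S_n^{-1}(H)$. It therefore suffices to prove that $q$ is concave on $C_n$.

We need three lemmas. The first two involve the quantity
$$R=\frac{\lambda^2+(n-1)q^2}{n^2}=\frac{\ell^2+(n-1)(\ell-q)^2}{n}.$$

**Lemma 2.** *Let $f$ be a homogeneous polynomial of degree $n\ge2$, let $\ell$ be a linear form, and define $q$ by (1) near a point $x$ where $\ell>0$ and $0<f<\ell^n$. Put $M(\xi)=-\partial_\xi^2\log f(x)$. Then $\nabla^2q(x)\preceq0$ iff $\ell(\xi)^2\le R\,M(\xi)$ for all $\xi$.*

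*Proof of Lemma 2.* Writing directional derivatives as subscripts, we obtain from (1) that
$$M(\xi)=\left\{(n-1)\frac{q_\xi^2}{q^2}+\frac{\lambda_\xi^2}{\lambda^2}\right\}-(n-1)\left(\frac1q-\frac1\lambda\right)q_{\xi\xi},$$
where $\lambda>q$. Since $n\ell(\xi)=\lambda_\xi+(n-1)q_\xi$, the Cauchy-Schwarz Inequality shows that the term in braces is at least $\ell(\xi)^2/R$. This proves one implication.

Equality holds when $\lambda_\xi/\lambda^2=q_\xi/q^2$. Since $\lambda\ne q$, we can arrange this by adding a multiple of $x$ to $\xi$. By homogeneity, doing so leaves $q_{\xi\xi}$ unchanged, and the converse follows. $\square$

The next lemma is a known refinement of the arithmetic-geometric mean inequality (see Rodin 2017). We include a proof.

**Lemma 3.** *Let $0<q\le\ell$. If positive numbers $r_1,\dots,r_n$ satisfy $\sum r_i=\ell$ and $n^n\prod r_i\ge q^{n-1}\lambda$, then $\sum r_i^2\le R$.*

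*Proof of Lemma 3.* Put $y_i=nr_i$. Choose $q'\in(0,\ell]$ and $\lambda'=n\ell-(n-1)q'$ so that $\lambda'^2+(n-1)q'^2=\sum y_i^2$. We must show that $q\le q'$, so assume $q'<\ell$.

The inequality $(y_i-\ell)^2\le(n-1)\sum_{j\ne i}(y_j-\ell)^2$ gives $y_i\le\lambda'$. Let $Q$ be the quadratic that agrees with $\log$ at $\lambda'$ and is tangent to it at $q'$. Since the third derivative of $\log$ is positive, the interpolation remainder formula gives $\log\le Q$ on $(0,\lambda']$. Hence
$$\sum\log y_i\le\sum Q(y_i)=Q(\lambda')+(n-1)Q(q')=\log(q'^{\,n-1}\lambda').$$
The product in (1) is increasing in $q$, so $q\le q'$. $\square$

**Lemma 4.** *Let $d\ge2$. On the open set where $0<q<\ell$, $\sigma>0$, and the right side below is less than $\ell^d$, define $\Lambda(\ell,q,\sigma)\in(0,\ell)$ by*
$$\Lambda^{d-1}\{d\ell-(d-1)\Lambda\}=q^{d-1}\{q+d\sigma(\ell-q)\}.$$
*Then $\Lambda_\sigma>0$, and the Hessian of $\Lambda$ with respect to $(\ell,q)$ is positive semidefinite.*

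*Proof of Lemma 4.* The first claim is clear. By homogeneity, the second reduces to showing that $\Lambda_{qq}\ge0$ when $\ell=1$. Put
$$c=\frac{d-1/\sigma}{d-1},\qquad h_\sigma(q)=\sigma q^{d-1}\{d-(d-1)cq\}.$$
The defining equation is $h_1(\Lambda)=h_\sigma(q)$, and $h_\sigma'(q)=d(d-1)\sigma q^{d-2}(1-cq)$.

We claim that $cq\le\Lambda$. This is clear if $c\le0$, so let $c>0$. If $cq>1$, then $h_\sigma$ decreases on $[q,1]$, giving $h_\sigma(q)>h_\sigma(1)=1$, which is excluded. Thus $cq\le1$. The numbers $1/\sigma,c,\dots,c$, with $d-1$ copies of $c$, have mean 1, so $c^{d-1}/\sigma\le1$. Therefore
$$h_1(cq)=(c^{d-1}/\sigma)\,h_\sigma(q)\le h_1(\Lambda),$$
and the claim follows.

Direct calculation gives
$$\frac{h_\sigma h_\sigma''}{(h_\sigma')^2}=\frac{d-1}{d}-\frac1{d(d-1)(1-cq)^2}.$$
Differentiating the defining equation twice and applying this identity to both $h_\sigma$ and $h_1$, we obtain
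$$h_1'(\Lambda)\Lambda_{qq}=\frac{h_\sigma'(q)^2}{d(d-1)h_\sigma(q)}\left\{\frac1{(1-\Lambda)^2}-\frac1{(1-cq)^2}\right\}\ge0.\qquad\square$$

The proof below inducts through partial derivatives, as in the theory of Lorentzian polynomials. Step 3 uses a finite-dimensional version of Hamilton's (1982) maximum principle for tensors.

*Proof of Theorem 1.* We prove that $q$ is concave on $C_n$ by induction on $n$. For $n=2$,
$$q=\ell-\sqrt{(s_2-s_1)^2+(t_2-t_1)^2},$$
which is concave. Now let $n\ge3$, and put $d=n-1$.

*Step 1: Polynomial representation.* Fix a strict ordering of the $2n$ endpoints that is compatible with $C_n$. Call the intervals between consecutive endpoints *cells*, and let $x_1,\dots,x_{2n-1}$ be their lengths from left to right. Then $\ell=\sum x_i$. Off a null set, admissibility depends only on the number of points in each cell. Hence, on $x\ge0$, $f$ is a homogeneous polynomial of degree $n$ with nonnegative coefficients.

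Let $k\ge2$ be the number of lower endpoints preceding $t_1$. Cells $1,\dots,k$ begin at $s_1,\dots,s_k$, and cell $k$ ends at $t_1$. For $j\le k$, the polynomial $f_j=n^{-1}\partial_jf$ is the measure of the $d$-tuples that become admissible when a point in cell $j$ is added. If $N(y)$ counts the points of the $d$-tuple to the left of $y$, the conditions are
$$N(s_i)\le i-1\ \ (i\le j),\qquad N(s_i)\le i-2\ \ (i>j),\qquad N(t_i)\ge i-1\ \ (\text{all }i).$$
The condition at $t_1$ is vacuous. The one at $s_j$ follows from the one at $s_{j+1}$, or is vacuous if $j=n$.

Thus $f_j$ is the admissible measure for the element of $C_d$ obtained by deleting $s_j$ and $t_1$. Denote the associated quantities by $\ell_j,q_j,\lambda_j,R_j$. We have $\ell_1=\ell-x_1$, and $\ell_j=\ell$ for $j\ge2$. By induction, each $q_j$ is concave on $x\ge0$. Being nonnegative, it is also nondecreasing in every coordinate.

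Let $X$ be the set of $x\ge0$ whose coordinates other than $x_2,\dots,x_k$ are positive. The $i$th point may always be placed in the cell ending at $t_i$. The first point may instead be placed in any of cells $1,\dots,k$, and the first two may both be placed in any of cells $2,\dots,k$. The corresponding monomials show that, on $X$,
$$f>0,\qquad f_j>0\ \ (1\le j\le k),\qquad \partial_jf_j>0\ \ (2\le j\le k).$$
The last cell has positive length and can hold at most one point, so $f<\ell^n$ and $f_j<\ell_j^d$. Consequently $q$ and $q_j$ extend smoothly to a neighborhood of $X$, and $\nabla^2q_j\preceq0$ on $X$.

*Step 2: $\nabla^2q\preceq0$ at points of $X$ with $x_2=\dots=x_k=0$.* Introduce the linear forms $\epsilon=x_2+\dots+x_k$ and $u=x_1+\epsilon$. Conditioning on the smallest point gives
$$f=n\int_{s_1}^{t_1}g(y)\,dy,$$
where $g(y)$ is the measure of those tuples counted by $f_1$ whose points all exceed $y$. For $y\le s_2$, we have $g(y)=f_1$.

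Tuples with two points in $(s_2,t_1)$ have measure $O(\epsilon^2)$. If a tuple has exactly one point there, its position within that interval does not affect admissibility. Thus, for $s_2<y<t_1$,
$$g(y)=f_1-\gamma(y-s_2)+O(\epsilon^2),$$
where $\gamma$ is $\partial_2f_1$ evaluated at $x_2=\dots=x_k=0$. It follows that
$$f=nuf_1-\tfrac n2\gamma\epsilon^2+O(\epsilon^3).$$
The remainder is a polynomial whose monomials have degree at least three in $x_2,\dots,x_k$. At the points under consideration, therefore,
$$M(\xi)=\frac{u(\xi)^2}{u^2}-\partial_\xi^2\log f_1+\frac{\gamma}{uf_1}\epsilon(\xi)^2.$$

Put $\mu=\lambda_1/d$ and $\nu=q_1/d$, so that $R_1=\mu^2+(n-2)\nu^2$. Differentiating (1) for $f_1$ and using $\partial_2q_1\ge0$ gives $\gamma\ge dq_1^{d-1}$, or equivalently $f_1/\gamma\le\mu$. Applying Lemma 2 to $f_1$, we find that
$$M(\xi)\ge\frac{u(\xi)^2}{u^2}+\frac{\ell_1(\xi)^2}{R_1}+\frac{\epsilon(\xi)^2}{u\mu}.$$
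Since $\ell=u+\ell_1-\epsilon$, the Cauchy-Schwarz Inequality yields
$$\ell(\xi)^2\le\{u^2+u\mu+\mu^2+(n-2)\nu^2\}\,M(\xi). \tag{2}$$

Let $r_1,r_2$ be the two positive roots of $r^2-(u+\mu)r+u\mu/2$, and let $r_3=\dots=r_n=\nu$. The term in braces in (2) equals $\sum r_i^2$. Moreover, $\sum r_i=\ell$ and
$$n^n\prod r_i=\frac{n^nuf_1}{2d^d}=\frac{(1+1/d)^d}{2}\,f\ge f.$$
By Lemma 3, the term in braces is at most $R$. Lemma 2 now gives $\nabla^2q\preceq0$.

*Step 3: This inequality persists when $x_j$ increases, for $2\le j\le k$.* Let $x\in X$, let $e_j$ be the $j$th coordinate vector, and put $A(\tau)=\nabla^2q(x+\tau e_j)$ for $\tau\ge0$. Suppose that $A(0)\preceq0$. With $\sigma=\partial_jq$ and $p=\ell-q>0$, differentiating (1) gives
$$f_j=q^{d-1}(q+d\sigma p), \tag{3}$$
$$\partial_jf_j=dq^{d-2}\big\{qp\,\partial_j\sigma+\sigma[(2-\sigma)q+(d-1)\sigma p]\big\}. \tag{4}$$

We first show that $\sigma>0$ along the ray. At $\tau=0$, we have $\partial_j\sigma\le0$. If $\sigma\le0$ there, the expression in square brackets in (4) exceeds $q+d\sigma p$, which is positive by (3). Then $\partial_jf_j\le0$, contrary to Step 1. So $\sigma>0$ at $\tau=0$. The function $D=f_j-q^d=d\sigma q^{d-1}p$ satisfies $D'=\partial_jf_j-D/p>-D/p$, so it remains positive, and hence so does $\sigma$.

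By (3), $q_j=\Lambda(\ell,q,\sigma)$ near the ray. Since $\nabla\sigma=Ae_j$ and $\nabla^2\sigma=A'$, the chain rule gives
$$0\succeq\nabla^2q_j=\Lambda_qA+\Lambda_\sigma A'+P+Ae_j\eta^T+\eta e_j^TA.$$
Here $P$ collects the second derivatives of $\Lambda$ in $(\ell,q)$, and
$$\eta=\Lambda_{\ell\sigma}\nabla\ell+\Lambda_{q\sigma}\nabla q+\tfrac12\Lambda_{\sigma\sigma}Ae_j.$$
By Lemma 4, $P\succeq0$ and $\Lambda_\sigma>0$. Therefore
$$A'+AB+B^TA\preceq0,\qquad\text{where } B=\big(\tfrac12\Lambda_qI+e_j\eta^T\big)/\Lambda_\sigma.$$
Thus $\xi^TA\xi$ is nonincreasing along every solution of the linear equation $\xi'=B\xi$. The value of $\xi$ at any given $\tau$ may be prescribed arbitrarily, so $A(\tau)\preceq0$ for all $\tau\ge0$.

*Step 4: Combining the orderings.* Starting from Step 2 and increasing $x_2,\dots,x_k$ in turn, we obtain $\nabla^2q\preceq0$ at every $x>0$. Hence $q$ is concave on the region belonging to each ordering.

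By (F1) and rescaling, $q$ is continuously differentiable in the interior of $C_n$. A segment joining two configurations without ties passes through finitely many configurations with ties. Along it, $q$ is continuously differentiable and piecewise concave, and hence concave. Continuity extends the conclusion to all of $C_n$. $\square$

## 4 Uniqueness and Nesting

To apply Theorem 1, we must know that optimal bands are anchored. This holds whatever the weights are, because $a_1$ and $b_1$ receive the same weight.

**Theorem 2.** *Let $n\ge3$ and $2-\sqrt2<\alpha<1$. For any positive weights, the optimal band at level $\alpha$ is unique and anchored.*

*Proof of Theorem 2.* Suppose that an optimal band has $a_1>0$. Integrating over all order statistics except the second gives
$$\alpha=\int_{a_2}^{b_1}\{\min(y,b_0)-a_1\}\varphi(y)\,dy,$$
where $\varphi(y)$ is $n!$ times the volume of
$$\{y\le y_3\le\dots\le y_n:\ a_i\le y_i\le b_{i-1}\text{ for }i\ge3\}.$$
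The function $\varphi$ is continuous, and $0\le\varphi(y)\le\varphi_0(y)=n(n-1)(1-y)^{n-2}$.

Lower both $a_1$ and $b_1$ by a small $\delta>0$, and replace $b_0$ by $\min(b_0,b_1-\delta)$. The band remains in $V$, and the criterion does not increase. By (F2), the coverage probability cannot increase either. Differentiating at $\delta=0$ and writing $b=b_1$, we obtain
$$\int_{a_2}^b\varphi\le(b_0-a_1)\varphi(b)\le b\varphi_0(b).$$

Define $c\in[0,b]$ by $(1-c)^{n-1}=(1-b)^{n-2}\{1+(n-2)b\}$, so that $\int_c^b\varphi_0=b\varphi_0(b)$. Then
$$\begin{aligned}\alpha&\le\int_{a_2}^b(y-c)\varphi+c\int_{a_2}^b\varphi\le\int_c^by\varphi_0(y)\,dy=S_n(c)-S_n(b)\\&=(n-1)\{c(1-c)^{n-1}+b^2(1-b)^{n-2}\}.\end{aligned}$$
For $n\ge4$, maximizing the two terms separately gives
$$\alpha\le\left(1-\frac1n\right)^n+\frac{4(n-1)}{n^2}\left(1-\frac2n\right)^{n-2}<\frac1e+\frac3{16}<2-\sqrt2.$$
For $n=3$, we have $(1-c)^2+b^2=1$, and the bound becomes
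$$\alpha\le2\{1-(1-c)^3-b^3\}\le2-\sqrt2.$$
In both cases we have a contradiction, so $a_1=0$. Reflecting the unit interval and reversing the weights shows that $b_{n-1}=1$. Lemma 1 and (F3) complete the proof. $\square$

Among anchored bands, we can prove nesting even when the upper and lower bounds have unrelated weights. We combine Theorem 1 with the lattice method of Topkis (1978).

**Theorem 3.** *Let $n\ge3$, and let $L(z)=\sum_{i=0}^{n-1}v_ib_i-\sum_{i=1}^nu_ia_i$, where all $u_i$ and $v_i$ are positive. For each $\alpha\in(\alpha_n,1)$, $L$ has a unique minimizer $z(\alpha)$ on $\{z\in V_0:H(z)\ge\alpha\}$. This minimizer has coverage probability $\alpha$ and is continuous in $\alpha$. Moreover, $z(\alpha)\subset z(\alpha')$ whenever $\alpha_n<\alpha<\alpha'<1$.*

*Proof of Theorem 3.* Let $m(\alpha)$ be the minimum, which exists by compactness. If an anchored band has $H>\alpha>1/2$, we may lower $b_0$ until $H=\alpha$. This decreases $L$, and the band stays anchored by Lemma 1. Thus minimizers have coverage probability exactly $\alpha$, and $m$ is strictly increasing on $(1/2,1]$.

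By Theorem 1,
$$m(S_n(p))=\min\{L(z):z\in V_0,\ S_n^{-1}(H(z))\le p\}$$
is convex in $p$. It is strictly decreasing for $p<1/(n-1)$, and $S_n^{-1}$ is strictly concave on $[\alpha_n,1]$. Hence $m$ is strictly convex on $(\alpha_n,1]$.

Let $z$ and $z'$ be minimizers at levels $\alpha\le\alpha'$, with coverage events $E$ and $E'$. We claim that
$$\beta=P(E\cap E')>\alpha_n\quad\text{implies}\quad z\subset z'. \tag{5}$$
Let $z_\cap$ use the tighter of each pair of corresponding bounds, and let $z_\cup$ use the looser. Both bands are anchored, the first by Lemma 1. Also,
$$H(z_\cap)=\beta,\qquad H(z_\cup)\ge P(E\cup E')=\alpha+\alpha'-\beta.$$
Consequently,
$$m(\alpha)+m(\alpha')=L(z_\cap)+L(z_\cup)\ge m(\beta)+m(\alpha+\alpha'-\beta).$$
Strict convexity rules out $\beta<\alpha$. So $z_\cap$ has coverage probability $\alpha$, and $L(z_\cap)\ge L(z)$. Since $z_\cap\subset z$ and all coefficients are positive, $z_\cap=z$. This proves (5).

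Each $U_{(i)}$ has density at most $n$, so $\beta\ge\alpha-n\|z-z'\|_1$. Thus (5) applies whenever the two bands are close enough. By Theorem 1, the minimizers at a fixed level form a convex set. If this set had two elements, it would have two distinct elements close enough for (5) to apply in both directions, which is impossible. The minimizer is therefore unique.

Uniqueness, compactness, and the continuity of $m$ imply that $z(\alpha)$ is continuous. Finally, divide $[\alpha,\alpha']$ into subintervals short enough for (5) to apply to each pair of consecutive levels. $\square$

Frey's criterion differs by a constant from the choice $u_i=w_i$, $v_i=w_i$. Theorems 2 and 3 therefore answer our question.

**Theorem 4.** *Let $n\ge3$, and fix any positive weights. For $\max(\alpha_n,2-\sqrt2)<\alpha<1$, the optimal bands are unique, continuous in $\alpha$, and nested. In particular, this holds on $[2/e,1)$ for every $n\ge3$.*

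## 5 Sharpness of the Thresholds

Our first example shows that the constant in Theorem 2 cannot be lowered, and that Theorem 4 is exact when $n=3$.

**Example 1.** Take $n=3$ and weights $(w_0,1,1,w_3)$. Write $\ell=b_2-a_1$ and $r\ell=b_1-a_2$. As $w_0,w_3\to0$, the criterion converges uniformly to $(1+r)\ell$.

Coverage requires all three points to lie in $[a_1,b_2]$ and their median to lie in $[a_2,b_1]$. Hence
$$H\le\ell^3(3r-r^3)/2.$$
Equality is attainable, and it requires the two intervals to be concentric. For fixed $(1+r)\ell$, the right side has its unique maximum at $r=\sqrt2-1$, where it equals $(2-\sqrt2)\ell^3$. By compactness, optimal bands at a level $\alpha<2-\sqrt2$ therefore satisfy
$$\ell\to\ell_\alpha=\left(\frac{\alpha}{2-\sqrt2}\right)^{1/3}<1,\qquad a_2-a_1\to\left(1-\frac1{\sqrt2}\right)\ell_\alpha.$$

For small $w_0$ and $w_3$, there is thus room to translate all the bounds. Translation by $\delta$ preserves $H$ and changes the criterion by $\delta(w_0-w_3)$. If $w_0=w_3$, the optimal band is not unique. If $w_0>w_3$, optimality forces $a_1=0$, and the limiting value of $a_2$ increases strictly with $\alpha$. Given $\alpha<\alpha'<2-\sqrt2$, we can therefore choose weights for which no optimal band at level $\alpha'$ contains one at level $\alpha$.

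The assumption $n\ge3$ is also needed. For $n=2$ and weights $(w,1,w)$ with $w\to0$, optimal bands have $b_1-a_1\to\sqrt\alpha$. Translation then destroys uniqueness at any given level.

The second example shows that the threshold in Theorem 3 is exact for every $n\ge3$.

**Example 2.** Fix $0<\alpha<\alpha'<\alpha_n$. In Theorem 3, take $u_2=1$ and $v_1=\epsilon$, and let all other coefficients tend to zero. Every limit point $(a,b)$ of the minimizing pairs $(a_2,b_1)$ minimizes $\epsilon b-a$ subject to $P(a\le U_{(2)}\le b)\ge\alpha$. This is because each such interval is realized by an anchored band with no other effective constraint.

Let $\pi$ be the density of $U_{(2)}$. As $\epsilon\to0$, we have $a\to S_n^{-1}(\alpha)$, which lies in $(1/(n-1),1)$. Since $\pi(1)=0$, the minimum has $b<1$, and the Lagrange condition is $\pi(b)=\epsilon\pi(a)$.

The density is strictly decreasing beyond $1/(n-1)$. For small $\epsilon$, a minimizing pair $(a',b')$ at level $\alpha'$ thus has $\pi(a')>\pi(a)$, and hence $b'<b$. With the remaining coefficients small enough, the upper bound $b_1$ moves inward as the level rises from $\alpha$ to $\alpha'$.

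## 6 Consequences for Testing

Fix $n\ge3$, positive weights, and a continuous null distribution $F_0$. Let $T$ be the infimum of the levels $\alpha\in[2/e,1)$ at which the optimal band contains $F_0$, with $T=1$ if there are none.

**Corollary 2.** *For every $\alpha\in[2/e,1)$, the optimal band at level $\alpha$ contains $F_0$ iff $T\le\alpha$. Under $F_0$, this event has probability $\alpha$.*

*Proof of Corollary 2.* The bands are nested and continuous in $\alpha$, and containment is defined by weak inequalities. $\square$

Thus $1-T$ is an exact $p$-value, truncated at $1-2/e\approx0.264$. It can be found by bisection on the level.

Theorem 1 also applies to classical tests.

**Corollary 3.** *Let $n\ge3$.*

*(a) The null distribution function $P(D_n\le c)$ of the two-sided Kolmogorov-Smirnov statistic is concave on the set of $c\ge1/n$ where it is at least $\alpha_n$.*

*(b) Consider the test of uniformity based on an anchored band. Among continuous alternatives $G$ on $[0,1]$, those with power at most $1-\alpha_n$ form a convex set, and the power is convex in $G$ on that set.*

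*Proof of Corollary 3.* In (a), the bounds are $a_i=\max(i/n-c,0)$ and $b_i=\min(i/n+c,1)$. They are anchored for $c\ge1/n$. The lower bounds are convex in $c$ and the upper bounds are concave, so the band at an average of two critical values contains the average of the two bands. Corollary 1 now applies.

In (b), the acceptance probability is $H$ evaluated at the bounds $G(a_i)$ and $G(b_i)$. These bounds are anchored and depend affinely on $G$, so Corollary 1 applies again. $\square$

## 7 Conclusions

For $n\ge3$ and any positive weights, minimizing the width separately at each level of at least $2/e$ produces a single nested family of bands. Optimal bands at the usual levels can therefore be reported together and converted to $p$-values without contradiction. The underlying reason is that the coverage probability of anchored bands is concave above a threshold that stays below $2/e$ for all sample sizes.

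The thresholds in Corollary 1 and Theorem 3 are exact for every $n\ge3$, and the constant in Theorem 2 is the best one valid for all $n\ge3$. We have not determined the exact nesting threshold for Frey's criteria when $n\ge4$, since Example 2 weights the upper and lower bounds separately. The best constant valid for all $n\ge3$ lies between $2-\sqrt2$ and $2/e$. We also leave open whether the bands with equal weights can be chosen to be nested at every level.
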